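# A short proof of the cut quality theorem for local p-norm cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local graph clustering asks for a set of small conductance near a few seed nodes. Liu and Gleich proposed solving a localized $q$-norm cut problem with $1<q<2$ and sweeping over the solution. Their main theorem says that, for a suitable target cluster $T$, the sweep finds conductance $O(\phi(T)^{1/q}/\mathrm{Gap}^{(q-1)/2})$. We give a short, self-contained proof that uses only flow conservation and a count of edges in breadth-first layers. It needs no Lovász–Simonovits curve and no mixing-time estimate, and it gives the stronger bound $O(\phi(T))$. We also treat the more general setting of their intermediate results, where the localization parameter $\gamma$ may be small. There, one pigeonhole step improves their bound $O(\phi(T)/\gamma^{1/2})$ to $O(\phi(T)/\gamma^{1-1/q})$.

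## 1 Introduction

A standard way to find a cluster around some seed nodes is to diffuse values from the seeds and keep the best level set. Personalized PageRank is the best-known example [2], and it corresponds to minimizing a quadratic cut objective. Liu and Gleich [6] replaced the square by a power $q\in(1,2)$, which gives sharper boundaries. Their main theorem closes Section 4 of [6] and is Theorem 4.1 in the conference version. Under hypotheses on the seeds and on a target cluster $T$, it says that a sweep returns a set $R$ with

$$
\phi(R)=O\!\left(\frac{\phi(T)^{1/q}}{\mathrm{Gap}^{(q-1)/2}}\right). \tag{1}
$$

Here Gap compares the internal and external connectivity of $T$.

Their proof, the only one we know of, adapts the PageRank analysis of Zhu, Lattanzi and Mirrokni [9]. It has four parts:

1. An induction over breadth-first layers shows that the solution spreads through $T$.
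2. A volume estimate shows that certain level sets are close to $T$.
3. A Lovász–Simonovits curve [7] selects a level set with a small cut. This requires linearizing the problem with a matrix that depends on the solution, followed by a telescoping argument from [9].
4. A Markov chain mixing bound from [9] relates the localization parameter $\gamma$ to Gap.

We remove the last two parts and derive the first two from a single identity. The new observation is that the layers in part 1 also bound the volume of $T$, and this forces $\gamma$ to exceed a constant that depends only on $q$. The nodes misclassified by a level set then have volume $O(\mathrm{cut}(T))$, so one fixed threshold already gives conductance $O(\phi(T))$.

This also shows that the hypotheses of the theorem are restrictive. We therefore give a second short argument that replaces part 3 when $\gamma$ is small and improves its exponent.

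Section 2 states the problem and the identity. Section 3 gives the assumptions and the proofs, with the main theorem as Theorem 9. Section 4 discusses related work and the origin of each idea. No outside result is used in the proofs.

## 2 Local graph cuts

Let $G=(V,E,w)$ be connected and undirected, with edge weights at least $1$. Put $w_{ij}=0$ for non-edges and $d_i=\sum_j w_{ij}$. For a node set $A$, let $\mathrm{vol}(A)=\sum_{i\in A}d_i$, and let $\mathrm{cut}(A)$ be the weight of the edges leaving $A$. The conductance of a nonempty proper subset $A$ is

$$
\phi(A)=\frac{\mathrm{cut}(A)}{\min\{\mathrm{vol}(A),\mathrm{vol}(V\setminus A)\}}\le 1 .
$$

Fix $1<q<2$ and write

$$
\sigma=q-1,\qquad \psi(z)=\operatorname{sgn}(z)\,|z|^{\sigma}.
$$

The function $\psi$ is odd and strictly increasing. As in [6], implied constants may depend on $q$. Logarithms are natural.

**Definition 1.** Let $S$ be a nonempty seed set with indicator vector $s$, and let $\gamma>0$. The *localized $q$-norm cut vector* $x$ is the minimizer of

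$$
\sum_{ij\in E}w_{ij}|x_i-x_j|^q+\gamma\sum_{i\in V}d_i|x_i-s_i|^q .
$$

This is the problem analyzed in Section 4 of [6], with the source and sink values substituted. It has the power loss and no sparsity penalty ($\kappa=0$), and it is solved exactly ($\rho=1$). The constraint $x\ge0$ imposed there holds automatically.

**Lemma 2 (flow conservation).** *For any $q>1$, the minimizer is unique and lies in $[0,1]^V$. For every $U\subseteq V$,*

$$
\gamma\sum_{i\in U}d_i\,\psi(x_i-s_i)=\sum_{i\in U,\ j\notin U}w_{ij}\,\psi(x_j-x_i). \tag{2}
$$

*Proof.* The objective is strictly convex, coercive and differentiable, and truncating $x$ to $[0,1]$ increases none of its terms. The vanishing of the $i$th partial derivative is (2) for $U=\{i\}$. When we sum over $i\in U$, the edges inside $U$ cancel because $\psi$ is odd. ∎

## 3 Main results: cut quality

A *sweep* sorts the nodes by decreasing $x_i$ and returns the nonempty proper prefix $R$ of least conductance. In particular, it examines every nontrivial level set

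$$
R_t=\{i: x_i>t\}.
$$

### 3.1 Assumptions

Fix a target $T\supsetneq S$ with $\mathrm{vol}(T)\le\mathrm{vol}(V)/2$ whose induced subgraph $G[T]$ is connected. Let $\tilde d_i$, $\mathrm{vol}_T$ and $\phi_T$ denote degree, volume and conductance in $G[T]$. Let $\tilde x$ be the localized cut vector of $G[T]$, with the same $S$ and $\gamma$. The next two assumptions and the definition of Gap are those of [6].

**Assumption 3 (leaking).** No seed has a neighbor outside $T$, and

$$
L:=\sum_{i\in T}(d_i-\tilde d_i)\,x_i^{\sigma}\le 2\phi(T)\,\mathrm{vol}(S).
$$

**Assumption 4 (mixing).** Every $i\in T$ has $\tilde x_i\ge M$, where $M\in(0,1)$ is defined by

$$
M^{\sigma}=\frac{\mathrm{vol}_T(S)}{2\,\mathrm{vol}_T(T)} .
$$

**Definition 5.** Given $\Psi\ge\phi(T)$ and $0<\Phi\le\min_A\phi_T(A)$, set

$$
\mathrm{Gap}=\frac{\Phi^2}{\Psi\log\mathrm{vol}(T)}.
$$

The main theorem derives mixing from a condition on distances to the seeds. Let $T_k$ be the set of nodes $k$ hops from $S$ in $G[T]$. For $i\in T_k$, let $d_i^{\rm in}$ be the weight from $i$ to $T_{k-1}$, which is zero for a seed. Let $d_i^{\rm out}=\tilde d_i-d_i^{\rm in}$.

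**Definition 6.** Write $\gamma=\gamma_2^{\,q-1}$. The *radius condition* holds if there are real numbers

$$
r\ge\max\{k:T_k\neq\emptyset\},\qquad l\ge\max_{i\in T\setminus S}\frac{d_i^{\rm out}+\gamma\tilde d_i}{d_i^{\rm in}}
$$

such that

$$
\frac{\mathrm{vol}_T(S)}{\mathrm{vol}_T(T)}\le 2\left(\frac{\gamma_2}{1+\gamma_2}\cdot\frac{1}{(1+l^{1/\sigma})^{r}}\right)^{\sigma}. \tag{3}
$$

The hypothesis of [6] is the case $r=\log|T|/|S|$, for which

$$
(1+l^{1/\sigma})^r=|T|^{\frac1{|S|}\log(1+l^{1/\sigma})}.
$$

The least admissible $l$ is at most $(1+\gamma)\max_i\tilde d_i$, as in their statement, because $d_i^{\rm in}\ge1$ outside $S$. That statement leaves some latitude in the meaning of $r$ and $l$. We use the quantities that its proof requires, and Section 3.4 shows that the looser readings make the statement false.

Liu and Gleich also bound the diameter of $G[T]$, and they take $\gamma_2<1$ to be the largest parameter for which mixing holds at $q=2$. We need no diameter bound, and we allow any $\gamma_2\in(0,1]$.

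### 3.2 The main theorem

**Lemma 7.** *The radius condition implies Assumption 4. It also implies $\gamma\ge(1-2^{-\sigma})/4$.*

*Proof.* Put $\theta=\gamma_2/(1+\gamma_2)$ and $\lambda=1/(1+l^{1/\sigma})$, so that (3) reads $M\le\theta\lambda^r$. Decreasing $r$ preserves this inequality, so take $r$ to be the index of the last layer.

Apply (2) in $G[T]$ with $U=\{i\}$, and use $\tilde x\ge0$. For a seed we get $\gamma(1-\tilde x_i)^\sigma\le\tilde x_i^\sigma$, that is, $\tilde x_i\ge\theta$. If $i\in T_k$ with $k\ge1$, and $\tilde x\ge c$ on $T_{k-1}$, we get

$$
d_i^{\rm in}\,\psi(c-\tilde x_i)\le(d_i^{\rm out}+\gamma\tilde d_i)\,\tilde x_i^{\sigma}.
$$

Hence $c-\tilde x_i\le l^{1/\sigma}\tilde x_i$, that is, $\tilde x_i\ge\lambda c$. By induction, $\tilde x\ge\theta\lambda^r\ge M$ on $T$.

Next let $e_k=\sum_{i\in T_k}d_i^{\rm out}$. Then $e_0=\mathrm{vol}_T(S)$, and $e_k\le l\sum_{i\in T_k}d_i^{\rm in}\le l\,e_{k-1}$ for $k\ge1$. Every edge of $G[T]$ is counted in some $e_k$, so

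$$
\mathrm{vol}_T(T)\le2\,\mathrm{vol}_T(S)\sum_{k=0}^r l^k .
$$

Combine this with (3), using $\theta^\sigma\le\gamma$ and $l^{1/\sigma}\lambda=1-\lambda$:

$$
1\le4\gamma\lambda^{\sigma r}\sum_{k=0}^r l^k=4\gamma\sum_{k=0}^r\big((1-\lambda)^k\lambda^{r-k}\big)^{\sigma}\le\frac{4\gamma}{1-2^{-\sigma}}.
$$

The last step holds because one of $\lambda$ and $1-\lambda$ is at most $1/2$ and the other is at most $1$. ∎

For $M/4\le t\le M/2$, the symmetric difference $R_t\triangle T$ is contained in

$$
B=\{i\notin T: x_i>M/4\}\ \cup\ \{i\in T: x_i\le M/2\}.
$$

We bound the volume of $B$ by applying (2) to three sets.

**Lemma 8.** *Suppose Assumptions 3 and 4 hold and $\gamma\le1$. With $K=\mathrm{cut}(T)/\gamma$, we have $\mathrm{vol}(B)=O(K)$ and*

$$
\sum_{i\notin S:\ x_i\le M/2}d_i\,x_i^{\sigma}=O(KM^{\sigma}). \tag{4}
$$

*Proof.* Since $\mathrm{vol}(S)=\mathrm{vol}_T(S)$ and $\mathrm{vol}(T)\ge\mathrm{vol}_T(T)$, Assumption 3 gives $L\le4\gamma KM^\sigma$.

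*Nodes outside $T$.* For $U=V\setminus T$, the right side of (2) is at most $L$. Therefore

$$
\sum_{i\notin T}d_i\,x_i^\sigma\le4KM^\sigma, \tag{5}
$$

and so $\mathrm{vol}(B\setminus T)=O(K)$.

*Non-seeds in $T$.* Let $U=\{i\in T:x_i<\tilde x_i\}$. For $i\in U$ and $j\in T\setminus U$ we have $\tilde x_j-\tilde x_i\le x_j-x_i$. Apply (2) first in $G[T]$ and then in $G$:

$$
\begin{aligned}
\gamma\sum_{i\in U}\tilde d_i\,\psi(\tilde x_i-s_i)
&\le\sum_{i\in U,\ j\in T\setminus U}w_{ij}\,\psi(x_j-x_i)\\
&=\gamma\sum_{i\in U}d_i\,\psi(x_i-s_i)+\sum_{i\in U,\ j\notin T}w_{ij}\,\psi(x_i-x_j)\\
&\le\gamma\sum_{i\in U}\tilde d_i\,\psi(x_i-s_i)+\gamma L+L .
\end{aligned}
$$

The last line uses that $\psi(x_i-s_i)$ and $\psi(x_i-x_j)$ are at most $x_i^\sigma$. Thus

$$
\sum_{i\in U}\tilde d_i\,\big[\psi(\tilde x_i-s_i)-\psi(x_i-s_i)\big]\le8KM^\sigma .
$$

Every bracket is positive. By Assumption 4, the set $B_0=(B\cap T)\setminus S$ lies in $U$, and its brackets are at least $(1-2^{-\sigma})M^\sigma$. So $\mathrm{vol}(B_0)\le\mathrm{vol}_T(B_0)+\mathrm{cut}(T)=O(K)$. Together with (5), this proves (4).

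*Seeds.* For $U=\{i\in V:x_i\le M/2\}$, the right side of (2) is nonnegative. Hence $\sum_{i\in B\cap S}d_i(1-x_i)^\sigma$ is at most the sum in (4). Since $1-x_i\ge M/2$ on $B\cap S$, we get $\mathrm{vol}(B\cap S)=O(K)$. ∎

By Lemma 8, there is a constant $c_q>0$ such that $\phi(T)\le c_q\gamma$ implies $\mathrm{vol}(B)\le\mathrm{vol}(T)/2$. In that case, for $M/4\le t\le M/2$, both $R_t$ and its complement have volume at least $\mathrm{vol}(T)/2$. Therefore

$$
\phi(R)\le\frac{2\,\mathrm{cut}(R_t)}{\mathrm{vol}(T)}\qquad\text{if }\phi(T)\le c_q\gamma\text{ and }M/4\le t\le M/2. \tag{6}
$$

The theorem of Liu and Gleich now follows, with a stronger conclusion.

**Theorem 9.** *Let $1<q<2$ and $\gamma=\gamma_2^{\,q-1}$ with $0<\gamma_2\le1$. Suppose Assumption 3 and the radius condition hold. Then Assumption 4 holds, and the sweep over $x$ returns a set $R$ with*

$$
\phi(R)=O(\phi(T)),\qquad\text{and in particular}\qquad \phi(R)=O\!\left(\frac{\phi(T)^{1/q}}{\mathrm{Gap}^{(q-1)/2}}\right).
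$$

*Proof.* Lemma 7 gives Assumption 4 and $\gamma=\Omega(1)$. If $\phi(T)>c_q\gamma$, then $\phi(R)\le1=O(\phi(T))$. Otherwise use (6) with $t=M/2$. An edge cut by $R_t$ is either cut by $T$ or incident to $B$. So Lemma 8 gives

$$
\mathrm{cut}(R_t)\le\mathrm{cut}(T)+\mathrm{vol}(B)=O(\mathrm{cut}(T)),
$$

and again $\phi(R)=O(\phi(T))$.

The set $T$ has an internal edge and a boundary edge, so $\mathrm{vol}(T)\ge3$. As $\Phi\le1$, this gives $\mathrm{Gap}\le1/\phi(T)$. Also $\frac1q+\frac{q-1}2\le1$, because $(q-1)(q-2)\le0$. Hence

$$
\phi(T)\le\phi(T)^{\frac1q+\frac{q-1}2}\le\frac{\phi(T)^{1/q}}{\mathrm{Gap}^{(q-1)/2}}, \tag{7}
$$

which gives the second bound. ∎

### 3.3 Cut quality when gamma is small

The Lovász–Simonovits argument in [6] is written in terms of the leaking and mixing assumptions. When $\phi(T)/\gamma$ is small, it arrives at $\phi(R)=O(\phi(T)/\sqrt\gamma)$. The next theorem replaces that argument without using the radius condition. Its bound is better because $1-1/q<1/2$.

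**Theorem 10.** *Suppose Assumptions 3 and 4 hold, $\gamma\le1$, and $\phi(T)\le c_q\gamma$. Then*

$$
\phi(R)=O\!\left(\frac{\phi(T)}{\gamma^{1-1/q}}\right).
$$

*Proof.* Split $(M/4,M/2]$ into $N=\lceil\gamma^{-1/q}\rceil$ intervals of length $\delta=M/(4N)$. Every node with a value in this range lies in $B$. So for one interval $(t,t+\delta]$, the nodes with values in it have volume at most $\mathrm{vol}(B)/N=O(K/N)$.

An edge leaving $R_t$ either touches one of these nodes or joins two values that differ by more than $\delta$. Apply (2) with $U=V\setminus R_t$. The left side is at most $O(\gamma KM^\sigma)$ by (4). All terms on the right are nonnegative, and an edge of the second kind contributes at least $w_{ij}\delta^\sigma$. Therefore

$$
\mathrm{cut}(R_t)=O\big(K/N+\gamma KN^{\sigma}\big)=O\big(K\gamma^{1/q}\big)=O\big(\mathrm{cut}(T)/\gamma^{1-1/q}\big).
$$

Now apply (6). ∎

Thus (1) also holds when mixing is simply assumed and the parameters are in the range used in [6].

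**Corollary 11.** *Suppose Assumptions 3 and 4 hold with $\gamma=\gamma_2^{\,q-1}\le1$, where $\gamma_2=\Omega(\phi(T)\,\mathrm{Gap})$ and $\mathrm{Gap}=\Omega(1)$. Then (1) holds.*

*Proof.* If $\phi(T)\le c_q\gamma$, Theorem 10 gives

$$
\phi(R)=O\big(\phi(T)/\sqrt\gamma\big)=O\big(\phi(T)^{(3-q)/2}/\mathrm{Gap}^{(q-1)/2}\big),
$$

and $(3-q)/2\ge1/q$. Otherwise $\phi(T)>c_q\gamma=\Omega(\phi(T)^{q-1})$, so $\phi(T)=\Omega(1)$. Then $\phi(R)\le1=O(\phi(T))$, and (7) applies. ∎

### 3.4 More details on r and l

This subsection justifies Definition 6 and is not used in the proofs. Two details in [6] need care.

- **(a)** Their proof sets $l=(1+\gamma)d_i^{\rm out}/d_i^{\rm in}$. Its recursion actually produces $(d_i^{\rm out}+\gamma\tilde d_i)/d_i^{\rm in}$, which is larger by $\gamma$.
- **(b)** Their statement assumes that the largest distance to a random seed set has expectation $O(\log|T|/|S|)$. Their proof uses $\log|T|/|S|$ itself as a bound on this distance for the given seed set.

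The following example shows that mixing can fail if the term in (a) or the constant in (b) is dropped.

Let $G[T]$ be a path $v_0,\dots,v_7$ in which $v_{k-1}v_k$ has weight $3^{8-k}n$, together with $n$ leaves joined to $v_7$ by unit edges. Its diameter is $8$. Take $S=\{v_0\}$. The left side of (3) is $3^7/(3^8-1)\in(1/3,\,0.34)$, so $M^\sigma>1/6$.

For $1\le k\le7$, apply (2) to the nodes at distance at least $k$ from $v_0$. This gives $\frac43\gamma\,\tilde x_{v_k}^\sigma\le\tilde x_{v_{k-1}}^\sigma$. Hence, for every $q\in(1,2]$ and $\gamma\ge0.99$,

$$
\tilde x_{v_7}^\sigma\le\big(3/(4\gamma)\big)^7<1/6,
$$

and mixing fails. To obtain $G$, join one leaf by a unit edge to a large graph. The same estimate for $x$ gives $L<1/6$, while $2\phi(T)\mathrm{vol}(S)\ge2/3$. So Assumption 3 holds.

At $q=2$, the vector $\tilde x$ tends to the constant $2M$ as $\gamma\to0$. The largest parameter $\gamma_2$ for which mixing holds at $q=2$ therefore lies in $(0,1)$. Now fix $n$ and let $q\downarrow1$. Then $\gamma=\gamma_2^{\,q-1}\to1$, so mixing eventually fails. If $l\to l_0$, the right side of (3) tends to $2\max\{1,l_0\}^{-r}$.

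With the smaller $l$ from (a), we have $l_0=2/3$ and the limit is $2$. So (3) holds, even when $n$ is so large that $r=\log|T|\ge8$.

For (b), take the least $l$ allowed by Definition 6, so that $l_0=5/3$. Take $n=1$ and $r=\log|T|=\log9$. All distances are at most $4r$, and the limit exceeds $2(3/5)^3>0.34$. So (3) again holds.

## 4 Related work and discussion

The problem, the assumptions and the bound (1) are due to Liu and Gleich [6], who build on Zhu, Lattanzi and Mirrokni [9]. The induction in the first half of Lemma 7 is theirs, except that we start it from the optimality condition instead of from a step of their push algorithm.

The volume estimate in Lemma 8 and the derivation of (5) are also in [6], following Lemma 3.4 of [9]. Inside $T$, they introduce auxiliary coefficients and sum over all nodes. We sum only over $\{x<\tilde x\}$, so that all terms have the same sign. This is the usual $L^1$ comparison argument for monotone elliptic equations; see Brezis and Strauss [3].

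The bound on steep edges in Theorem 10 is a nonlinear form of the drop lemma of Andersen and Chung [1]. They used it to simplify the analysis of PageRank, and Kwok, Lau and Lee [5] developed it further. What we add is the lower bound on $\gamma$, the resulting proof of Theorem 9 with a fixed threshold, and the pigeonhole over $B$ that gives the exponent $1-1/q$.

Fountoulakis, Wang and Yang [4] prove a $\phi(T)^{1/q}$ guarantee for a different $p$-norm diffusion, also without a Lovász–Simonovits curve. Their bound grows with $\mathrm{vol}(T)/\mathrm{vol}(S)$ and does not involve Gap, so it does not give (1). Orecchia and Zhu [8] obtain conductance $O(\phi(T))$ for well-connected clusters by adding a flow-based improvement step.

The constant-factor bound in Theorem 9 reflects the strength of the radius condition, which rules out small $\gamma$. For clusters that mix slowly, Theorem 10 is the relevant statement. Like the theorem of [6], both results assume the leaking bound and concern the exact solution with no sparsity penalty. We have not addressed how many seed sets satisfy the leaking bound when $q<2$.

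## References

[1] R. Andersen and F. Chung. Detecting sharp drops in PageRank and a simplified local partitioning algorithm. *TAMC*, 2007.

[2] R. Andersen, F. Chung and K. Lang. Local graph partitioning using PageRank vectors. *FOCS*, 2006.

[3] H. Brezis and W. A. Strauss. Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan* 25, 1973.

[4] K. Fountoulakis, D. Wang and S. Yang. $p$-Norm flow diffusion for local graph clustering. *ICML*, 2020. arXiv:2005.09810.

[5] T. C. Kwok, L. C. Lau and Y. T. Lee. Improved Cheeger's inequality and analysis of local graph partitioning using vertex expansion and expansion profile. *SIAM J. Comput.* 46(3):890–910, 2017. arXiv:1504.00686.

[6] M. Liu and D. F. Gleich. Strongly local p-norm-cut algorithms for semi-supervised learning and local graph clustering. *NeurIPS*, 2020. arXiv:2006.08569.

[7] L. Lovász and M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *FOCS*, 1990.

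[8] L. Orecchia and Z. A. Zhu. Flow-based algorithms for local graph clustering. *SODA*, 2014. arXiv:1307.2855.

[9] Z. A. Zhu, S. Lattanzi and V. Mirrokni. A local algorithm for finding well-connected clusters. *ICML*, 2013. Full version: arXiv:1304.8132.
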